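\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[font=footnotesize]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\own}{\mathrm{own}}

\title{Lower Bounds for Approximate Equilibria in Weighted Congestion Games:\\
Polynomial, Concave and Mixed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the bounds of Giannakopoulos and Poças [SAGT'20] on approximate pure equilibria of weighted congestion games can be improved. Our main tool is a black-box lower bound on the approximate Price of Stability (PoS). If a continuous nondecreasing function satisfies an elementary integral condition, then rescaled copies of it can be assembled into a game whose only approximate equilibrium is expensive.

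For polynomials of degree $d$ with nonnegative coefficients, we determine the PoS of $\lambda$-approximate equilibria exactly for all $\lambda\in[d-1+\frac{3}{d+2},d+1]$. It equals $\frac{d+1}{\lambda}$ on $[d,d+1]$, which answers a question of Caragiannis and Fanelli, and it is strictly larger than $\frac{d+1}{\lambda}$ for every $\lambda<d$. For nondecreasing concave costs it equals $\frac{2}{\lambda}$ on $[\frac32,2]$. A separate construction gives concave games with no $1.297$-approximate equilibrium, to be compared with the existence guarantee of $\frac32$.

We also consider mixtures. Adding concave costs to polynomials of degree $d\geq2$ leaves our exact values unchanged. Mixing polynomials with fair cost sharing raises the PoS to $(1-o(1))\frac{d+1}{\lambda}\ln n$, already with $n$ players of unit weight.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a weighted congestion game, each player selects a set of resources and pays for each of them an amount that depends on the total weight of its users. When all weights are equal, Rosenthal's potential~\cite{Ros73} guarantees a pure Nash equilibrium. The same potential bounds the \emph{Price of Stability (PoS)}~\cite{ADK08}, the ratio between the social cost of the best equilibrium and the optimal social cost. With unequal weights, equilibria may fail to exist. One then looks for an \emph{$(\alpha,\beta)$-equilibrium}: an outcome in which no player can reduce her cost by a factor larger than $\alpha$, and whose social cost is within a factor $\beta$ of the optimum.

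Giannakopoulos and Poças~\cite{GP22} gave a general method for finding such outcomes. From a single approximate potential they derive trade-off curves between $\alpha$ and $\beta$ for polynomial costs, concave costs, fair cost sharing, and mixtures of cost functions. All of these are upper bounds, and they leave two questions open. Can $\beta$ be reduced for a given $\alpha$? Can the curves be continued to smaller values of $\alpha$?

Negative answers are hard to obtain, since they must control \emph{all} approximate equilibria of a game. It is easy to find a sequence of $\alpha$-improving moves along which a potential argument is tight. But if some players move out of turn, they congest the resources that other players were meant to enter, and the process can stop at a cheap outcome. In this paper we build games in which a player who moves out of turn also makes it more expensive for the others to stay where they are. We can often do this at no loss, and so obtain exact trade-off curves.

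\subsection{Related Work}
\label{sec:related}

For polynomials of degree $d$, the PoS of unweighted games is known exactly: it is $1+1/\sqrt3$ for $d=1$~\cite{CK05,CFK11} and grows linearly in $d$~\cite{CG16}. With weights it can be as large as $\varOmega(d/\ln d)^{d+1}$~\cite{CGGS19}. The latter paper also proves a lower bound of $\frac{1}{e(d+1)}(1+\frac1\alpha)^{d+1}$ for $\alpha$-approximate equilibria with $\alpha<d$. That bound is below $1$ when $\alpha$ is close to $d$.

On the positive side, Caragiannis and Fanelli~\cite{CF19} showed that $(\lambda,\frac{d+1}{\lambda})$-equilibria exist for all $\lambda\in[d,d+1]$. The case $d=1$ is due to Bil\`o~\cite{Bil18}, and the general result is rederived in~\cite{GP22}. In the conclusion of the full version of~\cite{CF19}, the authors note that their bound is not known to be tight, and ask what happens for $\lambda<d$.

For nondecreasing concave costs, Hansknecht et al.~\cite{HKS14} stated that $\frac32$-approximate equilibria exist, and~\cite{GP22} proved that $(\lambda,\frac{\lambda}{\lambda-1})$-equilibria exist for $\lambda\in[\frac32,2]$. By the characterization of Harks and Klimm~\cite{HK12}, exact equilibria need not exist in this class. Quantitative nonexistence results are available for polynomials~\cite{HKS14,CGG20} and for fair cost sharing~\cite{CR09}, but we are not aware of a published one for concave costs.

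For fair cost sharing, Chen and Roughgarden~\cite{CR09} already gave nearly matching upper and lower bounds on the trade-off, so we consider these costs only inside mixtures. Anshelevich et al.~\cite{ADK08} bounded by $(d+1)H_n$ the PoS of unweighted $n$-player games that combine fair cost sharing with polynomial delays, where $H_n$ is the harmonic number. For mixtures of concave costs with polynomials of degree $d\geq2$, \cite{GP22} obtained $(\lambda,1+\frac{d+1}{\lambda})$-equilibria for $\lambda\in[d,d+1]$.

\subsection{Our Results and Techniques}
\label{sec:results}

The framework of~\cite{GP22} measures how ``good'' a cost function is, and returns an upper bound. We provide a counterpart that measures how \emph{bad} a function is (\cref{def:bad}), and returns a game with a unique, expensive approximate equilibrium (\cref{th:tool}). \cref{table:results} lists our bounds.

\begin{table}[t]
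\centering
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\toprule
Cost functions & Range of $\lambda$ & Previous work & \multicolumn{2}{l}{Our results}\\
\midrule
Polynomials of degree $\leq d$ & $[d,d+1]$ & $\leq\frac{d+1}{\lambda}$ \cite{CF19} & $=\frac{d+1}{\lambda}$ & \cref{th:poly}\\
 & $[d-1+\frac{3}{d+2},d)$ & & $=\frac{d+1}{\lambda}g_d(\lambda)$ & \cref{th:poly}\\
 & $[1,d)$ & & $>\frac{d+1}{\lambda}$ & \cref{th:poly}\\
Concave & $[\frac32,2]$ & $\leq\frac{\lambda}{\lambda-1}$ \cite{GP22} & $=\frac2\lambda$ & \cref{th:concave}\\
 & $[1,1.297]$ & & nonexistence & \cref{th:nonexistence}\\
Polynomials + concave ($d\geq 2$) & $[d,d+1]$ & $\leq1+\frac{d+1}{\lambda}$ \cite{GP22} & $=\frac{d+1}{\lambda}$ & \cref{th:mix-concave}\\
Polynomials + fair sharing & $[d+1,\infty)$ & & $\sim\frac{d+1}{\lambda}\ln n$ & \cref{th:mix-fair}\\
\bottomrule
\end{tabular}
\caption{The worst-case PoS of $\lambda$-approximate equilibria. Polynomials have nonnegative coefficients, and concave costs are nondecreasing. The function $g_d$ is defined in~\eqref{eq:G}. The last row is for $n\to\infty$ players of unit weight; its lower bound holds for all $\lambda\geq1$.}
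\label{table:results}
\end{table}

For polynomials, the curve $(\lambda,\frac{d+1}{\lambda})$ can be neither lowered nor continued to any $\lambda<d$. On an interval to the left of $d$, whose length tends to $1$ as $d$ grows, we identify the curve that replaces it (\cref{th:poly}). The potential of~\cite{GP22}, with its parameter chosen outside the range used there, is still optimal on that interval.

For concave costs, and for their mixtures with polynomials, the PoS bounds of~\cite{GP22} can be improved. We give the optimal ones over the whole range of $\lambda$ considered there (\cref{th:concave,th:mix-concave}). The upper bounds use a potential that involves the Euclidean norm of the weights. We then show that the existence guarantee for concave costs cannot be brought below the real root $1.2971\ldots$ of $2\alpha^2(\alpha-1)=1$ (\cref{th:nonexistence}). Finally, for mixtures of polynomials with fair cost sharing, the losses $d+1$ and $\ln n$ of the two classes multiply (\cref{th:mix-fair}).

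Our main tool forces a unique equilibrium by iterated dominance, a technique used in~\cite{CK05,CG16,CGGS19}. As in~\cite{CGGS19}, the weights form a geometric sequence. The new ingredient is the way resources are populated. Each one is used by a single heavy player in the cheap outcome, and by a random sample of much lighter players in the equilibrium. The sampling rates decay geometrically along a path in a tree. Since the geometric distribution is memoryless, all the out-of-turn arrivals that affect a given player are summarized by one number. Dominance then reduces to an inequality in one variable.

Our results have some limits. The games of \cref{th:tool} are large, have unbounded weight ratios, and are not network games. We do not determine the PoS for polynomials when $\lambda<d-1+\frac3{d+2}$, nor the exact existence threshold for concave costs.

\section{Model and Notation}
\label{sec:model}

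A \emph{(weighted) congestion game} has finite sets $N$ of players and $E$ of resources. Player $i$ has a weight $w_i>0$ and a set of strategies $S_i\subseteq2^E$. We write $w_I=\sum_{i\in I}w_i$, $W=w_N$ and $w_{\max}=\max_iw_i$. Resource $e$ has a cost function $c_e:\R_+\to\R_+$, where $\R_+=[0,\infty)$. In a profile $\bm s$, the \emph{load} $x_e(\bm s)$ is the total weight of the players whose strategy contains $e$. The cost of player $i$ and the social cost are
\[
C_i(\bm s)=\sum_{e\in s_i}c_e(x_e(\bm s)),\qquad
C(\bm s)=\sum_{i\in N}w_iC_i(\bm s)=\sum_{e\in E}x_e(\bm s)\,c_e(x_e(\bm s)),
\]
and $\opt=\min_{\bm s}C(\bm s)$.

For $\alpha\geq1$, a profile $\bm s$ is an \emph{$\alpha$-approximate equilibrium} if $C_i(\bm s)\leq\alpha\, C_i(s_i',\bm s_{-i})$ for all $i\in N$ and $s_i'\in S_i$. It is an \emph{$(\alpha,\beta)$-equilibrium} if also $C(\bm s)\leq\beta\cdot\opt$. For a class $\mathcal C$ of cost functions, $\pos_\alpha(\mathcal C)$ is the infimum of all $\beta$ such that every game with costs in $\mathcal C$ has an $(\alpha,\beta)$-equilibrium. It is $\infty$ if there is no such $\beta$.

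We write $\mathcal P_d$ for the polynomials of degree at most $d$ with nonnegative coefficients, and $\mathcal K$ for the nondecreasing concave functions. The class $\mathcal F$ consists of the fair cost sharing functions, given by $c(x)=a/x$ for $x>0$, where $a\geq0$. A sum of classes consists of the sums of their members. A \emph{scaled copy} of $c$ is a function $y\mapsto a\cdot c(by)$ with $a,b>0$. All these classes are closed under taking scaled copies.

\subsection{Approximate Potentials}

Our matching upper bounds use the potential method. Fix the players and their weights. An \emph{$(\alpha,\beta_1,\beta_2)$-potential} for a cost function $c$, with $\beta_1,\beta_2>0$, is a map $\phi:2^N\to\R$ such that, for all $I\subseteq N$ and $i\notin I$,
\begin{gather}
w_i\,c(w_I+w_i)\leq\phi(I\cup\{i\})-\phi(I)\leq\alpha\,w_i\,c(w_I+w_i),\label{eq:pot1}\\
\beta_1\,w_I\,c(w_I)\leq\phi(I)\leq\beta_2\,w_I\,c(w_I).\label{eq:pot2}
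\end{gather}
These conditions are preserved under conical combinations of pairs $(c,\phi)$. They are also preserved if we increase $\alpha$ or $\beta_2$, or decrease $\beta_1$. The following is a special case of~\cite[Lemma~1]{GP22}.

\begin{lemma}[\cite{GP22}]
\label{lem:potential}
If every cost function of a game has an $(\alpha,\beta_1,\beta_2)$-potential, then the game has an $(\alpha,\beta_2/\beta_1)$-equilibrium.
\end{lemma}

\section{The Main Tool}
\label{sec:tool}

We first isolate the standard dominance argument.

\begin{lemma}[Dominance Method]
\label{lem:dominance}
Suppose that every player $i$ has two strategies $o_i,b_i$, and that the players are partitioned into linearly ordered groups. Assume that
\[
C_i(o_i,\bm s_{-i})>\alpha\,C_i(b_i,\bm s_{-i})
\]
whenever all groups before that of $i$ play their $b$-strategies in $\bm s$. Then $\bm b=(b_i)_{i\in N}$ is the only $\alpha$-approximate equilibrium.
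\end{lemma}
\begin{proof}
At $\bm b$ the assumption applies to every player, so $\bm b$ is an equilibrium. In any other profile, take the first group containing a player $i$ who plays $o_i$. She can improve by a factor larger than $\alpha$.
\end{proof}

The next definition is all that has to be checked in order to use our tool.

\begin{definition}[Bad Cost Functions]
\label{def:bad}
Let $\alpha\geq1$ and $\beta>0$. A continuous nondecreasing function $c:\R_+\to\R_+$ is \emph{$(\alpha,\beta)$-bad} if there are $w>0$ and $0\leq u<x$ with
\[
x\,c(x)\geq\beta\,w\,c(w)>0
\]
such that, for all $z\in[0,1]$,
\begin{equation}
\label{eq:bad}
\alpha\left[\int_0^uc\bigl(w+L_z(t)\bigr)\,dt+\int_u^xc\bigl(L_z(t)\bigr)\,dt\right]\leq w\,c\bigl(w+L_z(u)\bigr),
\qquad\text{where } L_z(t)=t+(x-t)z.
\end{equation}
\end{definition}

\begin{remark}
Picture a resource occupied by one player of weight $w$. Very light players of total weight $x$ enter one by one, and the heavy player leaves once weight $u$ has entered. For $z=0$, condition~\eqref{eq:bad} says that her weighted cost on leaving is at least $\alpha$ times their total weighted cost on entering. For $z>0$, it asks for the same when a fraction $z$ of those still waiting have entered out of turn. The ratio of the final to the initial social cost is at least $\beta$.
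\end{remark}

\begin{theorem}
\label{th:tool}
Let $c$ be $(\alpha,\beta)$-bad and let $0<\beta'<\beta$. There is a congestion game, with two strategies per player and scaled copies of $c$ as costs, that has a unique $\alpha$-approximate equilibrium, of social cost larger than $\beta'\cdot\opt$. In particular, $\pos_\alpha(\mathcal C)\geq\beta$ for every class $\mathcal C$ that contains the scaled copies of $c$.
\end{theorem}

\begin{proof}
Replacing $c(y)$ by $c(wy)/c(w)$, and $u,x$ by $u/w,x/w$, we may assume that $w=c(1)=1$. Then $x\,c(x)\geq\beta$. Let $\bar c=c(x+2)$, and let $\omega$ be the modulus of continuity of $c$ on $[0,x+2]$. Fix $\eta>0$ with $\beta/(1+\eta)>\beta'$, and then $\varepsilon\in(0,1)$ with
\begin{equation}
\label{eq:eps}
x\varepsilon<1\qquad\text{and}\qquad\alpha x\bigl(\omega(x\varepsilon)+\varepsilon\bar c\bigr)\leq\eta/2.
\end{equation}
Put $t_k=x(1-(1-\varepsilon)^k)$ for $k\geq0$ and $\rho_k=t_k-t_{k-1}$ for $k\geq1$. Then $0<\rho_k\leq x\varepsilon$, $\sum_k\rho_k=x$, and
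\begin{equation}
\label{eq:memoryless}
\rho_{k+\ell}=(x-t_k)\,\varepsilon(1-\varepsilon)^{\ell-1}\qquad\text{for }\ell\geq1.
\end{equation}
Let $K$ be the least positive integer with $t_K\geq u$, so that $u\leq t_K\leq u+x\varepsilon$. The game depends on two more integers, $T>K$ and $M\geq2$. We choose $T$ first and then let $M\to\infty$. All $o(1)$ terms refer to this limit, and are uniform over players and profiles.

\medskip\noindent\emph{The tree.}
Take a complete $T$-ary tree with depths $0,\dots,T$, in which siblings are ordered from left to right. Let $|v|$ be the depth of node $v$, and put $a_v=T^{-|v|}$. The \emph{path} of $v$ is the sequence $v_1,v_2,\dots,v_{|v|+1}$ of nodes leading from $v_1=v$ to the root.

Call a node $\sigma$ a \emph{source} if $\sigma_K$ exists and has a sibling immediately to its right. That sibling is the \emph{owner} of $\sigma$, written $\own(\sigma)$. Call a node \emph{regular} if it owns some source. Thus $v$ is regular exactly when it has a left sibling and $|v|\leq T-K+1$. In that case it owns $T^{K-1}$ sources, all of depth $|v|+K-1$. From now on $\sigma$ ranges over sources. Counting descendants gives
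\begin{equation}
\label{eq:count}
\sum_{\sigma:\,\own(\sigma)=v}a_\sigma=a_v\quad\text{for regular }v,
\qquad\qquad
\sum_{\sigma:\,\sigma_k=v}a_\sigma\leq a_v\quad\text{for all }v\text{ and }k.
\end{equation}

\medskip\noindent\emph{The players.}
Let $\pi(v)\in\{1,2,\dots\}$ be the position of $v$ in the \emph{right-to-left} postorder. Node $v$ hosts a group $N_v$ of $M^{\pi(v)}$ players, each of weight $M^{-\pi(v)}$, so every group has total weight $1$. Each node on the path of a source $\sigma$ either lies in the subtree of a left sibling of $\own(\sigma)$, or is a proper ancestor of $\own(\sigma)$. Hence
\begin{equation}
\label{eq:light}
w_j\leq w_i/M\qquad\text{whenever } i\in N_{\own(\sigma)}\text{ and }j\in N_{\sigma_k}.
\end{equation}

\medskip\noindent\emph{The resources.}
For a source $\sigma$ and a player $i\in N_{\own(\sigma)}$, let $R_{\sigma,i}$ be a random subset of $\bigcup_kN_{\sigma_k}$ that contains each $j\in N_{\sigma_k}$ independently with probability $w_i\rho_k$. For every possible value $R$ of this set with $w_R\leq(x+1)w_i$, create a resource $(\sigma,i,R)$ with cost function
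\[
y\longmapsto a_\sigma\cdot\Pr[R_{\sigma,i}=R]\cdot c(y/w_i).
\]
The probabilities serve only as coefficients; the game itself is deterministic. Every player $i\in N_v$ also has a private resource with cost function $y\mapsto a_v\eta_v\,c(y/w_i)$, where $\eta_v=\eta$ if $v$ is regular and $\eta_v=\eta+\bar c$ otherwise.

Strategy $o_j$ of player $j$ consists of her private resource and all resources of the form $(\sigma,j,R)$. Strategy $b_j$, which may be empty, consists of all resources $(\sigma,i,R)$ with $j\in R$.

\medskip\noindent\emph{The costs.}
Fix a profile $\bm s$, and let $q_v\in[0,1]$ be the total weight of the players in $N_v$ who play their $b$-strategy. The random variable
\[
X_{\sigma,i}=\frac1{w_i}\sum_{j\in R_{\sigma,i}:\,s_j=b_j}w_j
\qquad\text{has mean}\qquad
\mu_\sigma=\sum_k\rho_k\,q_{\sigma_k}\leq x.
\]
By~\eqref{eq:light} it is a sum of independent terms with values in $[0,1/M]$, so its variance is at most $x/M$. The same bounds on the mean and variance hold for $w_{R_{\sigma,i}}/w_i$. By Chebyshev's inequality, with probability $1-o(1)$ we have both $w_{R_{\sigma,i}}\leq(x+1)w_i$ and $|X_{\sigma,i}-\mu_\sigma|\leq M^{-1/3}$. This remains true if we condition on $j\in R_{\sigma,i}$ and switch $j$ to $b_j$, since that changes a single term by at most $1/M$.

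The load of a resource $(\sigma,i,R)$ never exceeds $(x+2)w_i$, and $c$ is bounded and uniformly continuous on $[0,x+2]$. Therefore, for $j\in N_v$,
\begin{align}
C_j(o_j,\bm s_{-j})&=a_v\eta_v+\sum_{\sigma:\,\own(\sigma)=v}a_\sigma\,c(1+\mu_\sigma)+o(1),\label{eq:cost-o}\\
C_j(b_j,\bm s_{-j})&=\sum_{k\geq1}\;\sum_{\sigma:\,\sigma_k=v}a_\sigma\sum_{i\in N_{\own(\sigma)}}w_i\rho_k\;c\bigl(\mathbf 1[s_i=o_i]+\mu_\sigma\bigr)+o(1).\label{eq:cost-b}
\end{align}
In~\eqref{eq:cost-b}, the factor $w_i\rho_k$ is the probability that $j\in R_{\sigma,i}$. The errors do not accumulate, because by~\eqref{eq:count} the coefficients $a_\sigma w_i\rho_k$ add up to at most $a_vx$.

\medskip\noindent\emph{Dominance.}
We apply \cref{lem:dominance} with the groups in \emph{left-to-right} postorder. Fix $j\in N_v$ and a profile in which all earlier groups play their $b$-strategies. These include the groups at all proper descendants of $v$, and those in the subtrees of its left siblings. Define
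\[
z=\sum_{\ell=1}^{|v|}\varepsilon(1-\varepsilon)^{\ell-1}q_{v_{\ell+1}}\in[0,1].
\]

Suppose first that $\own(\sigma)=v$. Then $q_{\sigma_1}=\dots=q_{\sigma_K}=1$, and $\sigma_{K+\ell}=v_{\ell+1}$ for $\ell\geq1$. By~\eqref{eq:memoryless}, $\mu_\sigma=t_K+(x-t_K)z=L_z(t_K)\geq L_z(u)$. If $v$ is regular, \eqref{eq:count} and~\eqref{eq:cost-o} now give
\begin{equation}
\label{eq:stay}
C_j(o_j,\bm s_{-j})/a_v\geq c\bigl(1+L_z(u)\bigr)+\eta-o(1).
\end{equation}
If $v$ is not regular, \eqref{eq:stay} holds because $\eta_v=\eta+\bar c$.

Suppose next that $\sigma_k=v$. Then $q_{\sigma_1}=\dots=q_{\sigma_{k-1}}=1$, and $\sigma_{k+\ell}=v_{\ell+1}$ for $\ell\geq1$. Hence $\mu_\sigma=t_{k-1}+\rho_kq_v+(x-t_k)z\leq L_z(t_k)$. If moreover $k>K$, then $\own(\sigma)$ is a child of $\sigma_{K+1}$, and so a proper descendant of $v$. In that case the indicator in~\eqref{eq:cost-b} vanishes. Using~\eqref{eq:count} and the monotonicity of $c$, we get
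\begin{align*}
C_j(b_j,\bm s_{-j})/a_v
&\leq\sum_{k\leq K}\rho_k\,c\bigl(1+L_z(t_k)\bigr)+\sum_{k>K}\rho_k\,c\bigl(L_z(t_k)\bigr)+o(1)\\
&\leq\int_0^{t_K}c\bigl(1+L_z(t)\bigr)\,dt+\int_{t_K}^xc\bigl(L_z(t)\bigr)\,dt+x\,\omega(x\varepsilon)+o(1)\\
&\leq\int_0^{u}c\bigl(1+L_z(t)\bigr)\,dt+\int_{u}^xc\bigl(L_z(t)\bigr)\,dt+x\,\omega(x\varepsilon)+x\varepsilon\bar c+o(1)\\
&\leq\frac1\alpha\Bigl[c\bigl(1+L_z(u)\bigr)+\frac\eta2\Bigr]+o(1).
\end{align*}
The second inequality holds because $L_z$ is $1$-Lipschitz and $\rho_k\leq x\varepsilon$. The third uses $u\leq t_K\leq u+x\varepsilon$, and the last uses~\eqref{eq:bad} and~\eqref{eq:eps}. Comparing with~\eqref{eq:stay}, we see that \cref{lem:dominance} applies once $M$ is large. So $\bm b$ is the unique $\alpha$-approximate equilibrium.

\medskip\noindent\emph{The social cost.}
At each depth $h=1,\dots,T-K+1$, the values $a_v$ of the regular nodes sum to $1-1/T$. Over all nodes they sum to $T+1$, so over the nonregular nodes they sum to at most $K+1$. In the profile $\bm o=(o_j)_{j\in N}$ no resource is shared, and therefore
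\[
\opt\leq C(\bm o)\leq(1+\eta)T+(\eta+\bar c)(K+1).
\]
In the profile $\bm b$, a source whose owner has depth $h$ has $\mu_\sigma=t_{K+h}$. The concentration estimate above gives
\[
C(\bm b)=\sum_\sigma a_\sigma\sum_{i\in N_{\own(\sigma)}}w_i\,\mu_\sigma c(\mu_\sigma)+o(1)
=\Bigl(1-\frac1T\Bigr)\sum_{h=1}^{T-K+1}t_{K+h}\,c(t_{K+h})+o(1).
\]
Since $t_k\to x$, the main term divided by $T$ tends to $x\,c(x)\geq\beta>(1+\eta)\beta'$ as $T\to\infty$. Taking first $T$ and then $M$ large enough, we obtain $C(\bm b)>\beta'\cdot\opt$.
\end{proof}

\section{Applications}
\label{sec:applications}

We now turn to specific classes of costs. Each exact value below combines a bad function, to which we apply \cref{th:tool}, with a potential, to which we apply \cref{lem:potential}. \cref{th:nonexistence,th:mix-fair} need their own constructions, which compensate for out-of-turn moves more directly.

\subsection{Polynomial Costs}
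\label{sec:poly}

For an integer $d\geq0$ and $\lambda\in[1,d+1]$, define
\begin{equation}
\label{eq:G}
G_{d,\lambda}(u)=(1+u)^d-\frac{\lambda}{d+1}\left[(1+u)^{d+1}-u^{d+1}-1\right],
\qquad g_d(\lambda)=\sup_{u\geq0}G_{d,\lambda}(u).
\end{equation}
By the binomial theorem,
\begin{equation}
\label{eq:binomial}
\frac{(1+u)^{d+1}-u^{d+1}-1}{d+1}=\sum_{j=1}^d\frac{1}{d+1-j}\binom dju^j\leq(1+u)^d-1.
\end{equation}
Thus $G_{d,\lambda}(u)=1+\sum_{j=1}^d\bigl(1-\frac{\lambda}{d+1-j}\bigr)\binom dju^j$. If $\lambda\geq d$, no coefficient in this sum is positive, and $g_d(\lambda)=1$. If $\lambda<d$, then $G_{d,\lambda}'(0)=d-\lambda>0$, and $g_d(\lambda)>1$. We begin with the badness of monomials.

\begin{lemma}
\label{lem:monomial-bad}
Let $d\geq1$, $\lambda\in[1,d+1]$ and $0\leq u<x$. If
\begin{equation}
\label{eq:monomial-cond}
x^{d+1}=\frac{d+1}{\lambda}\,G_{d,\lambda}(u)
\qquad\text{and}\qquad
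\lambda u+\frac{(d+1)\,G_{d,\lambda}(u)}{(1+x)^d}\leq1,
\end{equation}
then $c(y)=y^d$ is $\bigl(\lambda,\frac{d+1}{\lambda}G_{d,\lambda}(u)\bigr)$-bad.
\end{lemma}
\begin{proof}
Take $w=1$ in \cref{def:bad}, so that $x\,c(x)/(w\,c(w))=x^{d+1}$. Condition~\eqref{eq:bad} becomes
\[
\lambda\int_0^xr_z(t)^d\,dt\leq1,\qquad\text{where}\quad r_z(t)=\frac{\mathbf 1[t<u]+L_z(t)}{1+L_z(u)}.
\]
The numerator and the denominator of $r_z$ are affine in $z$. Hence $r_z(t)=(1-\tau)r_0(t)+\tau r_1(t)$, where $\tau=z(1+x)/(1+L_z(u))\in[0,1]$ does not depend on $t$. As $y^d$ is convex, it suffices to check $z=0$ and $z=1$.

For $z=0$, the condition reads
\[
\frac{\lambda}{d+1}\left[(1+u)^{d+1}-1+x^{d+1}-u^{d+1}\right]\leq(1+u)^d,
\]
and it holds with equality by the first part of~\eqref{eq:monomial-cond}. For $z=1$, it reads $\lambda u+\lambda(x-u)x^d/(1+x)^d\leq1$. This follows from the second part, because $\lambda(x-u)x^d\leq\lambda x^{d+1}=(d+1)G_{d,\lambda}(u)$.
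\end{proof}

For the upper bound we use $\lambda$ times the potential $\int_0^{w_I}c(t)\,dt+\xi\sum_{i\in I}w_ic(w_i)$ of~\cite{GP22}, with $\xi=\frac{g_d(\lambda)}{\lambda}-\frac1{d+1}$. Up to scaling, it also belongs to the family introduced in~\cite{CF19}. The case $\lambda\geq d$ of the next lemma is contained in those papers.

\begin{lemma}
\label{lem:monomial-pot}
Let $d\geq0$ and $\lambda\in[1,d+1]$, and suppose that $g=g_d(\lambda)\leq\lambda$. Then $c(y)=y^d$ has a $(\lambda,\frac{\lambda}{d+1},g)$-potential.
\end{lemma}
\begin{proof}
Let
\[
\phi(I)=\frac{\lambda}{d+1}w_I^{d+1}+\Bigl(g-\frac{\lambda}{d+1}\Bigr)\sum_{i\in I}w_i^{d+1}.
\]
Condition~\eqref{eq:pot2} holds because $g\geq1\geq\frac{\lambda}{d+1}$ and $0\leq\sum_{i\in I}w_i^{d+1}\leq w_I^{d+1}$. For~\eqref{eq:pot1}, we may assume by homogeneity that $w_i=1$. With $u=w_I$,
\[
\phi(I\cup\{i\})-\phi(I)=g+\frac{\lambda}{d+1}\left[(1+u)^{d+1}-u^{d+1}-1\right].
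\]
This is at least $(1+u)^d$, since $g\geq G_{d,\lambda}(u)$. It is at most $\lambda(1+u)^d$, by~\eqref{eq:binomial} and $g\leq\lambda$.
\end{proof}

\begin{theorem}
\label{th:poly}
Let $d\geq1$ be an integer.
\begin{enumerate}
\item[(a)] For $\lambda\in[d,d+1]$, we have $\pos_\lambda(\mathcal P_d)=\frac{d+1}{\lambda}$.
\item[(b)] More generally, for $\lambda\in[d-1+\frac{3}{d+2},\,d+1]$, we have $\pos_\lambda(\mathcal P_d)=\frac{d+1}{\lambda}\,g_d(\lambda)$.
\item[(c)] For $1\leq\lambda<d$, we have $\pos_\lambda(\mathcal P_d)>\frac{d+1}{\lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the lower bounds, by \cref{th:tool} and \cref{lem:monomial-bad} we only need a suitable pair $(u,x)$. For any $\lambda\in[1,d+1]$, the choice $u=0$ and $x=(\frac{d+1}{\lambda})^{1/(d+1)}\geq1$ satisfies~\eqref{eq:monomial-cond}, since $(1+x)^d\geq2^d\geq d+1$. This gives the lower bound in (a).

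If $\lambda<d$, then $x>1$ and the inequality in~\eqref{eq:monomial-cond} is strict. By continuity, we can satisfy~\eqref{eq:monomial-cond} with a small $u>0$, for which $G_{d,\lambda}(u)>1$. This proves (c). If in addition $\lambda\geq d-1+\frac3{d+2}$, then \cref{lem:technical} in the Appendix shows that $u$ can be taken to be a maximizer of $G_{d,\lambda}$. This gives the lower bound in (b).

For the upper bounds, let $\lambda$ be as in (b). We have $g_d(\lambda)\leq\lambda$, trivially if $\lambda\geq d$ and by \cref{lem:technical} otherwise. So \cref{lem:monomial-pot} applies to $y^d$. For a degree $k<d$, apply it with $\lambda'=\min\{\lambda,k+1\}$ in place of $\lambda$. Since $\lambda'\geq k$, we have $g_k(\lambda')=1$, and clearly $\frac{\lambda'}{k+1}\geq\frac{\lambda}{d+1}$. Taking conical combinations, we conclude that
\begin{equation}
\label{eq:poly-pot}
\text{every function in $\mathcal P_d$ has a $\bigl(\lambda,\tfrac{\lambda}{d+1},g_d(\lambda)\bigr)$-potential.}
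\end{equation}
\cref{lem:potential} completes the proof.
\end{proof}

For example, $G_{2,\lambda}(u)=1+(2-\lambda)u-(\lambda-1)u^2$. The PoS for quadratic costs is therefore exactly $\frac{3\lambda}{4(\lambda-1)}$ for $\lambda\in[\frac74,2]$, and exactly $\frac3\lambda$ for $\lambda\in[2,3]$.

\subsection{Concave Costs}
\label{sec:concave}

Affine functions are concave, so \cref{th:poly} gives $\pos_\lambda(\mathcal K)\geq2/\lambda$ for $\lambda\in[1,2]$. The upper bound $\frac{\lambda}{\lambda-1}$ of~\cite{GP22} is at least twice as large. We close this gap with a different potential.

\begin{lemma}
\label{lem:concave-pot}
For $\lambda\in[\frac32,2]$, every $c\in\mathcal K$ has a $(\lambda,\frac\lambda2,1)$-potential.
\end{lemma}
\begin{proof}
We start with a standard reduction. Only the values of $c$ at the finitely many positive loads $w_I$ matter. Interpolate linearly between the origin and these points, and continue with a constant. The result is nondecreasing and concave, so it is a conical combination of scaled copies of $\min\{y,1\}$. After rescaling the weights, it is enough to treat $c(y)=\min\{y,1\}$. Let
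\[
\phi(I)=(\lambda-1)\,w_Ic(w_I)+(2-\lambda)\left[\int_0^{w_I}c(t)\,dt+\frac{Q(I)}{2}\right],
\qquad Q(I)=\min\Bigl\{1,\sum_{i\in I}w_i^2\Bigr\}.
\]
Write $x=w_I$. We have $\int_0^xc(t)\,dt=x\,c(x)-\frac12c(x)^2\geq\frac12x\,c(x)$ and $0\leq Q(I)\leq c(x)^2$. So the square bracket lies between $\frac12x\,c(x)$ and $x\,c(x)$, which gives~\eqref{eq:pot2}.

For~\eqref{eq:pot1}, let $w=w_i$, and let $\Delta$ denote the change caused by adding $i$ to $I$. If $x+w\leq1$, then
\[
\Delta\phi=(\lambda-1)\,w(2x+w)+(2-\lambda)\,w(x+w),
\]
which lies between $w(x+w)$ and $\lambda w(x+w)$.

If $x+w>1$, put $p=\max\{1-x,0\}$ and $m=\min\{w,1\}$, so that $p\leq m\leq1$. Then $\Delta(x\,c(x))=w+p(1-p)$ and $\int_x^{x+w}c(t)\,dt=w-p^2/2$. Moreover, $\Delta Q=\min\{w^2,1-Q(I)\}$ lies in $[p^2,m^2]$, because $1-Q(I)\geq1-c(x)^2\geq p^2$. Hence
\[
\Delta\phi-w=(\lambda-1)\,p(1-p)+(2-\lambda)\,\frac{\Delta Q-p^2}{2}\geq0.
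\]
Since $2-\lambda\leq\lambda-1$ and $\frac12(m^2-p^2)\leq m-p$, this quantity is at most $(\lambda-1)m\leq(\lambda-1)w$. As $c(x+w)=1$, condition~\eqref{eq:pot1} follows.
\end{proof}

\begin{theorem}
\label{th:concave}
For $\lambda\in[\frac32,2]$, we have $\pos_\lambda(\mathcal K)=\frac2\lambda$.
\end{theorem}
\begin{proof}
The upper bound follows from \cref{lem:potential,lem:concave-pot}, and the lower bound from \cref{th:poly}(a) with $d=1$.
\end{proof}

We next ask how far $\lambda$ can be decreased before equilibria disappear. Our construction uses the fact that a player of weight $1$ on a resource with cost $\min\{y,1\}$ repels lighter players without being affected by them. We pass the choice of one leader down a hierarchy of lighter and lighter teams, whose costs grow at each step. The last level is then strong enough to make the leader change her choice.

Opposing one heavy player to many light ones is an idea from~\cite{CGG20}. To stop the members of a team from blocking each other, we add one resource for each pair of them, in the spirit of~\cite{CK05}.

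\begin{theorem}
\label{th:nonexistence}
Let $\alpha\geq1$ satisfy $2\alpha^2(\alpha-1)<1$; for instance, let $\alpha=1.297$. There is a congestion game with nondecreasing concave costs, and two strategies per player, that has no $\alpha$-approximate equilibrium.
\end{theorem}
\begin{proof}
Note that $\alpha<1.3$. Choose $A>\alpha^2$ with $(\alpha-1)A<\frac12$. For a positive integer $n$, let $B=\lceil\alpha^2n\rceil$ and $x=n/B$, so that $\frac12\leq x\leq\alpha^{-2}$. Fix $n$ large enough that
\[
xA>1\qquad\text{and}\qquad\eta:=\frac12-(\alpha-1)A-\frac1n>0.
\]
For $j=1,\dots,n$, define
\[
A_0(j)=A+D_j,\qquad A_1(j)=A-D_j,\qquad\text{where}\quad
D_j=\frac{2+\alpha}{1+\alpha}\cdot\frac{\alpha x}{n}\Bigl(j-\frac{n+1}{2}\Bigr).
\]
Since $|D_j|\leq\frac34<A$, these numbers are positive. Also, $\sum_jA_s(j)=nA$ for $s\in\{0,1\}$, and $A_0(n+1-j)=A_1(j)$. Put $a_h=(xA)^h$, and let $H$ be a large integer.

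\medskip\noindent\emph{The game.}
Take a complete $B$-ary tree with levels $1,\dots,H$. Each node of level $h$ hosts a \emph{team} of $n$ players, numbered $1,\dots,n$, each of weight $B^{-h}$. Every level thus has total weight $x$. There is one more player, the \emph{leader}, of weight $1$, whom we regard as the parent of the team at level $1$. Every player has two strategies, called $0$ and $1$. The resources are as follows.
\begin{itemize}
\item \emph{Links.} For each member $j$ of a team at level $h<H$, each child $Q$ of that team, and each $s\in\{0,1\}$, there is a resource with cost $\frac1Ba_hA_s(j)\min\{B^hy,1\}$. It belongs to strategy $s$ of $j$, and to strategy $1-s$ of all members of $Q$. The leader is linked to the team at level $1$ in the same way, by two resources with cost $a_1\min\{y,1\}$.
\item \emph{Private resources.} Strategy $s$ of member $j$ of a team at level $H$ contains a private resource with constant cost $a_HA_s(j)$.
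\item \emph{Pair resources.} For members $j<k$ of the same team at level $h$, there is a resource with cost $a_h\frac{\alpha x}{n}B^hy$. It belongs to strategy $0$ of $j$ and to strategy $1$ of $k$.
\item \emph{Feedback.} For each $s\in\{0,1\}$, there is a resource with cost $Fy$, where $F=\eta a_H/4$. It belongs to strategy $s$ of the leader and of all players at level $H$.
\end{itemize}
All these costs are nondecreasing and concave. A player saturates the links to her child teams by herself. So member $j$ at level $h$, when playing $s$, pays exactly $a_hA_s(j)$ for those links (or for her private resource), whatever the others do. For the links that she shares with her parent, the coefficients in front of the minimum add up to $a_{h-1}nA/B=a_h$ in each of her two strategies.

\medskip\noindent\emph{Teams follow their parents.}
Consider an $\alpha$-approximate equilibrium, and a team $Q$ at level $h$ whose parent unanimously plays $s$. We claim that all of $Q$ plays $s$. The game is invariant under exchanging the strategies $0$ and $1$ while reversing the numbering in each team, so we may assume that $s=1$.

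Suppose that the claim fails. Let $j$ be the first member of $Q$ who plays $0$, and let $z$ be the number of later members who play $1$. We leave the feedback resources aside for the moment. The links that $j$ currently shares with her parent are saturated. She also uses $n-j$ pair resources, $z$ of which have a second user. So her cost is $a_hU$, where
\[
U=1+A_0(j)+\frac{\alpha x}{n}(n-j+z).
\]
If she switches to $1$, her new links to the parent are used only by $j+z$ members of $Q$. On each of them the minimum equals $(j+z)/B=\frac xn(j+z)$. She is alone on her $j-1$ new pair resources. Her cost becomes $a_hV$, where
\[
V=\frac xn(j+z)+A_1(j)+\frac{\alpha x}{n}(j-1).
\]
In $U-\alpha V$ the terms in $z$ cancel and, by the choice of $D_j$, so do the terms in $j$:
\begin{align*}
U-\alpha V
&=1-(\alpha-1)A+\frac{\alpha x}{n}\left[(2+\alpha)\Bigl(j-\frac{n+1}{2}\Bigr)+n-2j-\alpha(j-1)\right]\\
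&=1-(\alpha-1)A-\frac{\alpha x}{n}\left[1+\frac{\alpha(n-1)}{2}\right]\;\geq\;\eta.
\end{align*}
The inequality uses $\alpha x\leq\alpha^2x\leq1$. Feedback matters only if $h=H$. It then adds a nonnegative amount to her current cost and at most $2F$ to her new cost, and $2\alpha F<\eta a_H$. So $j$ improves by a factor larger than $\alpha$. This contradiction proves the claim.

\medskip\noindent\emph{The leader deviates.}
By induction on the level, in an $\alpha$-approximate equilibrium every player chooses the same strategy as the leader. The leader then pays $a_1+(1+x)F$, whereas she would pay $a_1+F$ after switching. Since $xA>1$, we have $F\to\infty$ as $H\to\infty$, and the ratio of these two costs tends to $1+x\geq\frac32>\alpha$. Hence, for large $H$, there is no $\alpha$-approximate equilibrium.
\end{proof}

\subsection{Mixtures of Cost Functions}
\label{sec:mixtures}

When concave costs are added to polynomials, the PoS bound of~\cite{GP22} increases by $1$. The true value does not increase at all.

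\begin{theorem}
\label{th:mix-concave}
For $d\geq2$ and $\lambda\in[d-1+\frac3{d+2},\,d+1]$, we have $\pos_\lambda(\mathcal P_d+\mathcal K)=\frac{d+1}{\lambda}\,g_d(\lambda)$. In particular, the value is $\frac{d+1}{\lambda}$ for $\lambda\in[d,d+1]$.
\end{theorem}
\begin{proof}
The lower bound is in \cref{th:poly}. For the upper bound, apply \cref{lem:concave-pot} with $\lambda'=\min\{\lambda,2\}\geq\frac74$. Since $\frac{\lambda'}{2}\geq\frac{\lambda}{d+1}$, statement~\eqref{eq:poly-pot} extends to $\mathcal P_d+\mathcal K$, and \cref{lem:potential} applies.
\end{proof}

Fair cost sharing behaves differently. For unit weights and $\lambda\geq d+1\geq2$, its PoS is at most $1+\frac{\ln n}{\lambda}$~\cite[Theorem~4]{GP22}, while that of $\mathcal P_d$ is $1$. Even so, mixing the two classes multiplies the logarithmic term by $d+1$. Part (a) below is a routine use of the potentials of~\cite{GP22}. Part (b) modifies the harmonic example of~\cite{ADK08}, and shows that the extra factor cannot be avoided.

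\begin{theorem}
\label{th:mix-fair}
Let $d\geq1$, and consider games with costs in $\mathcal P_d+\mathcal F$.
\begin{enumerate}
\item[(a)] If all weights are at least $1$ and $\lambda\geq\max\{d+1,\,2\ln(1+w_{\max})\}$, then there is a $\bigl(\lambda,1+\frac{d+1}{\lambda}\ln W\bigr)$-equilibrium.
\item[(b)] For all $\lambda\geq1$ and $n\geq2$, there is a game with $n$ players of unit weight that has a unique $\lambda$-approximate equilibrium, of social cost at least
\[
\left[1+\frac{d+1}{\lambda}\Bigl(\ln\frac{n}{2d+3}-1\Bigr)\right]\cdot\opt.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $\kappa=\frac{\lambda}{d+1}\in[1,\frac\lambda2]$. By \cref{lem:monomial-pot}, the monomial $y^k$ has a $(k+1,1,1)$-potential. Multiplying it by $\kappa$ gives a $(\lambda,\kappa,\kappa)$-potential whenever $k\leq d$.

For $c(y)=1/y$, let $\phi(\emptyset)=0$ and $\phi(I)=\kappa+\ln w_I$ otherwise. Consider the ratio of $\phi(I\cup\{i\})-\phi(I)$ to $w_i\,c(w_I+w_i)$. If $I=\emptyset$, it equals $\kappa+\ln w_i\in[1,\lambda]$. Otherwise it equals $(1+\frac1r)\ln(1+r)$ with $r=w_i/w_I\leq w_{\max}$, and this lies between $1$ and $1+\ln(1+r)\leq\lambda$. Hence every cost function has a $(\lambda,\kappa,\kappa+\ln W)$-potential, and (a) follows from \cref{lem:potential}.

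For (b), take a resource $f$ with cost $1/y$, and resources $e_2,\dots,e_n$ with costs
\[
c_{e_j}(y)=\frac{d+1}{\lambda}\cdot\frac{y^d}{(j+1)^{d+1}(j+2)}.
\]
Player $1$ has the single strategy $\{f\}$. Each player $k\geq2$ chooses between $\{f\}$ and $\{e_k,\dots,e_n\}$. Putting everyone on $f$ shows that $\opt\leq1$.

Suppose that $m\geq2$ players use $f$, and let $k\geq m$ be the largest index among them. Player $k$ pays $1/m$. If she switches, each $e_j$ with $j\geq k$ has load $j+1-m$, so she pays
\[
\frac{d+1}{\lambda}\sum_{j=k}^n\Bigl(1-\frac{m}{j+1}\Bigr)^d\Bigl(\frac1{j+1}-\frac1{j+2}\Bigr)
<\frac{d+1}{\lambda}\int_0^{1/m}(1-mt)^d\,dt=\frac{1}{\lambda m}.
\]
Thus the only candidate for a $\lambda$-approximate equilibrium is the profile in which player $1$ is alone on $f$. The case $m=2$ shows that this profile is an equilibrium. Its social cost is
\[
1+\frac{d+1}{\lambda}\sum_{j=2}^n\Bigl(1-\frac{2}{j+1}\Bigr)^{d+1}\frac1{j+2}.
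\]
If $n\leq2d$, the claimed bound is trivial. Otherwise, by Bernoulli's inequality, the last sum is at least
\[
\sum_{j=2d+1}^n\left(\frac1{j+2}-\frac{2(d+1)}{(j+1)(j+2)}\right)\geq\ln\frac{n+3}{2d+3}-1.\qedhere
\]
\end{proof}

The game in (b) is a directed network game with a single sink. The resources $e_2,\dots,e_n$ form a path into the sink, and $f$ is a separate edge into the sink. Player $1$ starts at the tail of $f$, and each player $k\geq2$ has zero-cost edges to the tails of $f$ and $e_k$. Taking $\lambda=1$, we see that the bound $(d+1)H_n$ of~\cite{ADK08} is asymptotically tight for every fixed $d$.

\begin{thebibliography}{CGGS19}
\small

\bibitem[ADK$^+$08]{ADK08}
E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden.
The price of stability for network design with fair cost allocation.
\emph{SIAM Journal on Computing}, 38(4):1602--1623, 2008.

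\bibitem[Bil18]{Bil18}
V.~Bil\`o.
A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games.
\emph{Theory of Computing Systems}, 62, 2018. arXiv:1110.5439.

\bibitem[CF19]{CF19}
I.~Caragiannis and A.~Fanelli.
On approximate pure Nash equilibria in weighted congestion games with polynomial latencies.
In \emph{Proceedings of ICALP}, pages 133:1--133:12, 2019. Full version: arXiv:1902.07173.

\bibitem[CFK$^+$11]{CFK11}
I.~Caragiannis, M.~Flammini, C.~Kaklamanis, P.~Kanellopoulos, and L.~Moscardelli.
Tight bounds for selfish and greedy load balancing.
\emph{Algorithmica}, 61(3):606--637, 2011.

\bibitem[CG16]{CG16}
G.~Christodoulou and M.~Gairing.
Price of stability in polynomial congestion games.
\emph{ACM Transactions on Economics and Computation}, 4(2):10:1--10:17, 2016.

\bibitem[CGG$^+$20]{CGG20}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, D.~Poças, and C.~Waldmann.
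Existence and complexity of approximate equilibria in weighted congestion games.
In \emph{Proceedings of ICALP}, pages 32:1--32:18, 2020.

\bibitem[CGGS19]{CGGS19}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, and P.~G. Spirakis.
The price of stability of weighted congestion games.
\emph{SIAM Journal on Computing}, 48(5):1544--1582, 2019.

\bibitem[CK05]{CK05}
G.~Christodoulou and E.~Koutsoupias.
On the price of anarchy and stability of correlated equilibria of linear congestion games.
In \emph{Proceedings of ESA}, pages 59--70, 2005.

\bibitem[CR09]{CR09}
H.-L. Chen and T.~Roughgarden.
Network design with weighted players.
\emph{Theory of Computing Systems}, 45(2):302--324, 2009.

\bibitem[GP22]{GP22}
Y.~Giannakopoulos and D.~Poças.
A unifying approximate potential for weighted congestion games.
arXiv:2005.10101, version of March 2022. Preliminary version in \emph{Proceedings of SAGT}, pages 99--113, 2020.

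\bibitem[HK12]{HK12}
T.~Harks and M.~Klimm.
On the existence of pure Nash equilibria in weighted congestion games.
\emph{Mathematics of Operations Research}, 37(3):419--436, 2012.

\bibitem[HKS14]{HKS14}
C.~Hansknecht, M.~Klimm, and A.~Skopalik.
Approximate pure Nash equilibria in weighted congestion games.
In \emph{Proceedings of APPROX}, pages 242--257, 2014.

\bibitem[Ros73]{Ros73}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{International Journal of Game Theory}, 2(1):65--67, 1973.

\end{thebibliography}

\appendix
\section{Technical Lemmas}

\begin{lemma}
\label{lem:technical}
Let $d\geq2$ and $d-1+\frac3{d+2}\leq\lambda<d$. Then $G_{d,\lambda}$ attains its supremum $g=g_d(\lambda)$ at some $u\in[0,1)$, and $g\leq\lambda$. Moreover, with $x=(\frac{d+1}{\lambda}g)^{1/(d+1)}>1$,
\[
\lambda u+\frac{(d+1)\,g}{(1+x)^d}\leq1.
\]
\end{lemma}
\begin{proof}
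Write $\delta=d-\lambda\in(0,\frac{d-1}{d+2}]$ and $\theta=\frac{\delta^2}{d-2\delta}$. For $t\geq0$ we have $t^d\leq t^2(1+t)^{d-2}$, and so
\[
G_{d,\lambda}'(t)=d(1+t)^{d-1}-\lambda\left[(1+t)^d-t^d\right]\leq(1+t)^{d-2}\bigl[\delta-(d-2\delta)t\bigr].
\]
Hence the supremum is attained at some $u\leq\bar u=\frac{\delta}{d-2\delta}<1$. Since $\delta<1$, we have $(1+\bar u)^{d-2}\leq e^{(d-2)\bar u}\leq e^\delta$. Therefore
\[
\lambda u\leq(d-\delta)\bar u=\delta+\theta,
\qquad
g\leq1+e^\delta\int_0^{\bar u}\bigl[\delta-(d-2\delta)t\bigr]\,dt=1+\frac{e^\delta\theta}{2}.
\]
Both bounds increase with $\delta$. We may thus evaluate them at $\delta=\frac{d-1}{d+2}$, where $\theta=\frac{(d-1)^2}{(d+2)(d^2+2)}<\frac1{d+2}$. Also, $x\geq(1+\frac1d)^{1/(d+1)}>1$, because $g\geq1$ and $\lambda<d$. For small degrees we obtain the following estimates, which prove the claimed inequality.
\begin{center}
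\begin{tabular}{ccccccc}
\toprule
$d$ & $\delta\leq$ & $\theta\leq$ & $g\leq$ & $x\geq$ & $\lambda u\leq$ & $(d+1)g/(1+x)^d\leq$\\
\midrule
$2$ & $1/4$ & $1/24$ & $1.03$ & $1.14$ & $0.30$ & $0.68$\\
$3$ & $2/5$ & $4/55$ & $1.06$ & $1.07$ & $0.48$ & $0.48$\\
$4$ & $1/2$ & $1/12$ & $1.07$ & $1$ & $0.59$ & $0.34$\\
\bottomrule
\end{tabular}
\end{center}
For $d\geq5$, we have $\lambda u<1-\frac2{d+2}$ and $g<1+\frac{e}{14}<1.2$. It remains to check that $1.2\,(d+1)(d+2)\leq2^{d+1}$. This holds for $d=5$, and hence for all larger $d$, since the left-hand side grows by a factor $\frac{d+3}{d+1}<2$ at each step. Finally, in all cases $g<1.2<\frac74\leq\lambda$.
\end{proof}

\end{document}
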